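# A Short Proof of Convergence for Steepest Descent with the Exponential Penalty in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x,r)$ be the exponential penalty function of a linear program $\min\{c'x: Ax\le b\}$ whose optimal set is nonempty and bounded, and let $r(t)>0$ be continuous and tend to $0$. We give a short, self-contained proof that every solution of $\dot u(t)=-\nabla_x f(u(t),r(t))$ converges to an optimal solution. Under Cominetti's Slow Decay condition on $r(t)$, the limit coincides with that of the minimizers of $f(\cdot,r)$. Both results are known. Here they follow from one comparison between two points, which for the first result are the ends of a diameter of the set of cluster points.

*Keywords:* linear programming, exponential penalty, steepest descent, asymptotic convergence, centroid.

*Mathematics Subject Classification:* 90C05, 90C25, 34D05.

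## 1. Introduction

This note concerns the long-time behavior of the equation

$$(E)\qquad \dot u(t)=-\nabla_x f(u(t),r(t)),\qquad u(t_0)=u_0,$$

in which $r(t)>0$ tends to $0$ and

$$f(x,r)=c'x+r\sum_{i=1}^m \exp[(A_ix-b_i)/r]$$

is the exponential penalty for the linear program

$$(P)\qquad \min_x\{c'x: Ax\le b\}.$$

The optimal set $S$ of $(P)$ is assumed nonempty and bounded. The minimizer $x(r)$ of $f(\cdot,r)$ then converges, as $r\downarrow0$, to a point $x^*\in S$ called the *centroid* [7].

For continuously differentiable decreasing $r(t)$, Cominetti [5] showed that $(E)$ has a bounded global solution. He proved that this solution converges to a point of $S$ under the condition

$$\text{Fast Decay:}\qquad \int_{t_0}^\infty r(t)\,e^{-\alpha/r(t)}\,dt<\infty\quad\text{for all }\alpha>0,$$

and that it converges to $x^*$ under the condition

$$\text{Slow Decay:}\qquad \int_{t_0}^\infty \frac1{r(t)}\,e^{-K/r(t)}\,dt=\infty\quad\text{for all }K>0.$$

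His proofs rest on the analysis of the path $x(r)$ in [7], notably the boundedness of $dx/dr$ and the fact that $x^*$ lies in the relative interior of $S$. They continue with integrability estimates and an Opial-type argument in the first case, and with strong convexity and a Gronwall estimate in the second.

Attouch and Cominetti [3] extended the slow case to general approximation schemes. Baillon and Cominetti [4] removed the Fast Decay assumption by way of a general theorem on non-autonomous subgradient inclusions. That theorem was extended in [2], and other penalties were treated by Cominetti and Courdurier [6]. Thus convergence without a rate condition is due to [4], and our contribution is the proof.

We prove all three theorems of [5], without Fast Decay and with $r(t)$ merely continuous. The key fact is that, of any two distinct points, one is a point $p$ near which $f(\cdot,r)$ increases in the direction away from the other point $q$, for all small $r$. We apply this three times:

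- to two cluster points of $x(r)$, which shows that $x(r)$ converges;
- to two cluster points of $u(t)$ at maximal distance, which shows that $u(t)$ converges;
- to the two limits, which shows that they agree under Slow Decay.

The argument uses no duality, no regularity of $x(r)$, no facial structure of $S$, no induction on dimension and no general convergence theorem. Apart from calculus and compactness, it needs only the Cauchy–Lipschitz theorem.

Several ingredients have precedents. Comparing the largest constraint values is the idea behind the hierarchical minimax description of the centroid [7], [1]. Looking at an oscillating function at its local maxima is the device of the fluctuation lemma [8]. It is classical that the ends of a diameter are exposed points. We know of no earlier proof that combines them in this way, although we were not able to consult the full texts of [4] and [6].

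Section 2 contains two lemmas on the penalty function and the convergence of $x(r)$. Section 3 treats equation $(E)$.

## 2. Preliminaries

As in [5], $A$ is an $m\times n$ matrix of rank $n$ with rows $A_1,\dots,A_m$, and $S$ is *nonempty and bounded*. We write $\nabla f$ for $\nabla_xf$ and $y_+$ for $\max\{y,0\}$. We also set

$$s_i(x)=A_ix-b_i\qquad(1\le i\le m).$$

The first lemma is a routine comparison with the quadratic penalty. Fix $z\in S$ and, for $\rho>0$, put

$$Q_\rho(x)=c'(x-z)+\frac1{2\rho}\sum_{i=1}^m (s_i(x)_+)^2-m\rho .$$

**Lemma 2.1.**

*(a) For all $x\in\mathbb R^n$ and $0<r\le\rho$,*

$$\langle\nabla f(x,r),x-z\rangle\ \ge\ f(x,r)-f(z,r)\ \ge\ Q_\rho(x).$$

*(b) The sublevel sets of each $Q_\rho$ are bounded.*

*(c) If $Q_\rho(x)\le0$ for all $\rho>0$, then $x\in S$.*

**Proof.** (a) The first inequality is convexity. The second follows from $e^y\ge (y_+)^2/2$ and $f(z,r)\le c'z+mr$.

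(b) Otherwise there are points $x_k$ with $Q_\rho(x_k)\le C$, $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d\ne0$. Dividing the inequality $Q_\rho(x_k)\le C$ by $\|x_k\|$ gives $c'd\le0$ in the limit, and dividing it by $\|x_k\|^2$ gives $Ad\le0$. Then $S$ contains the ray $z+\mathbb R_+d$, a contradiction.

(c) Letting $\rho\downarrow0$ gives first $Ax\le b$ and then $c'x\le c'z$. □

To treat the objective in the same way as the constraints, set $A_0=c'$ and $s_0\equiv0$. Then

$$\langle\nabla f(x,r),d\rangle=\sum_{i=0}^m (A_id)\,e^{s_i(x)/r}.\tag{2.1}$$

Let $\kappa(p)=-\min_{0\le i\le m}s_i(p)\ge 0$. We say that $p$ *dominates* $q$ if, for each $K>\kappa(p)$,

$$\langle\nabla f(x,r),p-q\rangle\ \ge\ \frac1r\,e^{-K/r}\tag{2.2}$$

whenever $x$ is close enough to $p$ and $r>0$ is small enough. Only the positivity of the left side will matter until Theorem 3.3.

**Lemma 2.2.** *Of any two distinct points of $\mathbb R^n$, one dominates the other.*

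**Proof.** Call the points $p$ and $q$. Since $A$ has rank $n$, there are indices $i\in\{0,\dots,m\}$ with $A_ip\ne A_iq$. Among them choose $j$ maximizing $\max\{s_j(p),s_j(q)\}$, and take $j=0$ if $0$ is one of the maximizers. This choice is symmetric in $p$ and $q$, so we may name the points so that $d=p-q$ satisfies $A_jd>0$. Then $s_j(p)\ge s_j(q)$, so the maximal value is $s_j(p)$.

We claim that

$$A_id<0\quad\Longrightarrow\quad s_i(p)<s_j(p).$$

For $i\ge1$ this holds because $s_i(p)<s_i(q)\le s_j(p)$. If $i=0$, then $j\ne0$, so $0$ was eligible but was not a maximizer, and again $s_0(p)<s_j(p)$.

Now discard from (2.1) all the positive terms except the $j$-th:

$$e^{-s_j(x)/r}\langle\nabla f(x,r),d\rangle\ \ge\ A_jd+\sum_{i:\,A_id<0}(A_id)\,e^{(s_i(x)-s_j(x))/r}.$$

By the claim, the right side tends to $A_jd>0$ as $x\to p$ and $r\downarrow0$. So for $x$ near $p$ and small $r$,

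$$\langle\nabla f(x,r),d\rangle\ge\tfrac12(A_jd)\,e^{s_j(x)/r}.$$

If $K>\kappa(p)$, then $s_j(p)>-K$, and (2.2) follows. □

**Corollary 2.3.** *For each $r>0$ the function $f(\cdot,r)$ has a unique minimizer $x(r)$. As $r\downarrow0$, $x(r)$ converges to a point $x^*\in S$, and every other point of $\mathbb R^n$ dominates $x^*$.*

**Proof.** The function $f(\cdot,r)$ is coercive by Lemma 2.1(a),(b), and strictly convex because $A$ has rank $n$. Hence $x(r)$ exists and is unique. By Lemma 2.1(a), $Q_\rho(x(r))\le0$ for $r\le\rho$. So by (b) and (c), $x(r)$ stays bounded as $r\downarrow 0$ and its cluster points lie in $S$.

Since $\nabla f(x(r),r)=0$, a cluster point of $x(r)$ dominates no point. By Lemma 2.2 there is therefore only one cluster point, and every other point dominates it. □

## 3. The steepest descent method

Throughout this section, $r:[t_0,\infty)\to(0,\infty)$ is continuous and $r(t)\to0$ as $t\to\infty$. By Lemma 2.1(a), a solution of $(E)$ satisfies

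$$\frac{d}{dt}\,\tfrac12\|u(t)-z\|^2\ \le\ -Q_\rho(u(t))\qquad\text{whenever } r(t)\le\rho.\tag{3.1}$$

**Theorem 3.1.** *For every $u_0\in\mathbb R^n$, equation $(E)$ has a unique solution on $[t_0,\infty)$, and this solution is bounded.*

**Proof.** The vector field and its $x$-derivative are continuous in $(t,x)$, so there is a unique maximal solution, of class $C^1$. Let $\rho=\sup_t r(t)$. By Lemma 2.1(b), there is $R\ge\|u_0-z\|$ such that $Q_\rho(x)>0$ when $\|x-z\|>R$. By (3.1), $\|u(t)-z\|$ is decreasing whenever it exceeds $R$, so it never exceeds $R$. The solution is thus bounded, and hence global. □

**Theorem 3.2.** *The solution $u(t)$ of $(E)$ converges to a point $u_\infty\in S$ as $t\to\infty$.*

**Proof.** **Step 1:** *Convergence.* The set $\Omega$ of cluster points of $u(t)$ as $t\to\infty$ is nonempty and compact. Suppose it is not a single point. Choose $p,q\in\Omega$ at maximal distance, named so that $p$ dominates $q$, and put

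$$d=p-q,\qquad h(t)=\langle u(t),d\rangle .$$

Take times $\tau_1<\sigma_1<\tau_2<\sigma_2<\cdots$ tending to infinity with $u(\tau_k)\to q$ and $u(\sigma_k)\to p$. Let $t_k$ maximize $h$ on $[\tau_k,\tau_{k+1}]$. We have $h(t_k)\ge h(\sigma_k)\to\langle p,d\rangle$, while the values of $h$ at the endpoints tend to $\langle q,d\rangle<\langle p,d\rangle$. So for large $k$ the maximum is interior, and

$$\langle\nabla f(u(t_k),r(t_k)),d\rangle=-\dot h(t_k)=0.\tag{3.2}$$

Along a subsequence, $u(t_k)$ converges to some $w\in\Omega$, and $\langle w-p,d\rangle\ge0$. Since $\|d\|$ is the diameter of $\Omega$,

$$\|d\|^2\ \ge\ \|w-q\|^2\ =\ \|w-p\|^2+2\langle w-p,d\rangle+\|d\|^2 ,$$

which forces $w=p$. Then (3.2) contradicts the fact that $p$ dominates $q$. Hence $u(t)$ has a limit $u_\infty$.

**Step 2:** *Optimality.* For each $\rho>0$, the inequality in (3.1) holds for all large $t$. If $Q_\rho(u_\infty)$ were positive, it would drive $\|u(t)-z\|^2$ to $-\infty$. So $Q_\rho(u_\infty)\le0$ for all $\rho>0$, and $u_\infty\in S$ by Lemma 2.1(c). □

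To identify the limit, let $K_0=\max_{x\in S}\kappa(x)$. This is the largest slack $b_i-A_ix$ that occurs on $S$.

**Theorem 3.3.** *Suppose that*

$$\int_{t_0}^\infty\frac1{r(t)}\,e^{-K/r(t)}\,dt=\infty\tag{3.3}$$

*for some $K>K_0$, as is the case under Slow Decay. Then $u(t)$ converges to the centroid $x^*$.*

**Proof.** If $u_\infty\ne x^*$, then $u_\infty$ dominates $x^*$ by Corollary 2.3. Since $u(t)\to u_\infty\in S$ and $K>\kappa(u_\infty)$, inequality (2.2) gives

$$\frac{d}{dt}\langle u(t),u_\infty-x^*\rangle\ \le\ -\frac1{r(t)}\,e^{-K/r(t)}$$

for all large $t$. Integrating and using (3.3) contradicts the boundedness of $u$. □

**Remark 3.4.** Theorem 3.3 covers $r(t)=a/\ln t$ with $t_0>1$ and $a>K_0$ (take $K=a$). This function satisfies neither Fast nor Slow Decay.

On the other hand, Slow Decay is necessary if the centroid is to be selected for every program and every initial point. Suppose that the integral in (3.3) is finite for some $K>0$. Take $n=1$, $c=0$, the constraints $\pm x\le K+1$, and $u_0=1$. Then $x^*=0$, and $(E)$ reads

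$$\dot u=-2e^{-(K+1)/r}\sinh(u/r),$$

so $0<u\le1$. Since $\sinh y\le ye^y$ for $y\ge0$, we get $\dot u/u\ge-(2/r)e^{-K/r}$. The right side is integrable, and therefore $u_\infty>0$.

## References

[1] F. Alvarez: Absolute minimizer in convex programming by exponential penalty, Journal of Convex Analysis 7 (2000), 197–202.

[2] H. Attouch, A. Cabot, M.-O. Czarnecki: Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, Transactions of the American Mathematical Society 370 (2018), 755–790.

[3] H. Attouch, R. Cominetti: A dynamical approach to convex minimization coupling approximation with the steepest descent method, Journal of Differential Equations 128 (1996), 519–540.

[4] J.-B. Baillon, R. Cominetti: A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming, Journal of Functional Analysis 187 (2001), 263–273.

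[5] R. Cominetti: Asymptotic convergence of the steepest descent method for the exponential penalty in linear programming, Journal of Convex Analysis 2 (1995), 145–152.

[6] R. Cominetti, M. Courdurier: Coupling general penalty schemes for convex programming with the steepest descent and the proximal point algorithm, SIAM Journal on Optimization 13 (2002), 745–765.

[7] R. Cominetti, J. San Martín: Asymptotic analysis of the exponential penalty trajectory in linear programming, Mathematical Programming 67 (1994), 169–187.

[8] W. M. Hirsch, H. Hanisch, J.-P. Gabriel: Differential equation models of some parasitic infections: methods for the study of asymptotic behavior, Communications on Pure and Applied Mathematics 38 (1985), 733–753.
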